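# Truthful Cross-Silo Federated Learning with Nearly Quadratic Losses: Beating One Organization's Worst-Case Error Takes Exponential Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—In cross-silo federated learning (FL), the global model is a public good, and each organization may try to steer it toward its own data. We ask how much of the benefit of cooperation survives when monetary transfers must remove this incentive. We consider $N\ge2$ organizations whose losses are squared losses on a $d$-dimensional box, up to private smooth perturbations with Lipschitz constant $\epsilon\le1$. Let $\kappa=(\epsilon/N)^C$, where $C$ is an absolute constant, and let $d\ge\kappa^{-2}$. We prove that if a mechanism is truthful in expectation at every loss profile and uses at most $e^{\kappa d}$ bits, then its worst-case error is no better, up to $O(\epsilon)$, than that of letting one random organization train alone. Thus, the optimal worst-case excess loss is $1/4\pm O(\epsilon)$, whereas one round of averaging attains $O(\epsilon^2)$. With $S$ independent samples per organization from a common distribution, the minimax squared estimation error is $(1+\sqrt S)^{-2}\pm O(\epsilon)$, whose leading term does not depend on $N$. The lower bounds allow randomization, unlimited subsidies, unlimited local computation, and a gain of $\kappa$ from lying. A budget-balanced mechanism matches them.**

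***Index Terms*—Federated learning, incentive mechanism, public goods, truthfulness, communication complexity.**

## I. Introduction

### A. Background and Motivation

Cross-silo federated learning (FL) lets several organizations train one model while their data stay in place [1]. Its purpose is to obtain a better model than any organization could train alone. Since all organizations use the same model and value it differently, their cooperation has to be supported by incentives.

Tang and Wong in [2] treated this as a public goods problem. They designed monetary transfers for choosing the number of training rounds, together with a distributed algorithm for reaching an efficient equilibrium when valuations and costs are private. Two issues remain. First, the algorithm is analyzed under the assumption that the organizations follow it. Second, when the local datasets differ, a case that [2] leaves for future work, the organizations disagree about the model weights themselves. The public good is then high-dimensional. One would like transfers under which following a communication-efficient training algorithm is in each organization's interest, a property known as faithfulness [3].

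Several works approach this goal. Zhang *et al.* in [4] approximated the Vickrey–Clarke–Groves (VCG) payments for strongly convex losses. Chakarov *et al.* in [5] designed payments that discourage scaled or noisy gradients. Chen and Wang in [6] studied such payments in fully distributed training. The incentive guarantees in these works are approximate and are proven under convexity assumptions.

In other application scenarios, truthfulness is known to be costly. Papadimitriou *et al.* in [7] proved a communication lower bound for deterministic mechanisms for combinatorial public projects, and Assadi *et al.* in [8] proved one for combinatorial auctions. Dughmi and Vondrák in [9] treated mechanisms that are truthful in expectation but have access only to value queries. Those results do not cover FL, where protocols are randomized and messages may be arbitrary functions of the local data. Following one random participant is a familiar solution for learning *without* money [10]. One might expect that transfers allow much more.

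### B. Solution and Contributions

We show that this expectation fails arbitrarily close to the simplest learning problem, mean estimation under squared loss. For exact squared losses, averaging with Groves transfers [11] is truthful and efficient. We allow each organization to add a private perturbation whose values and gradients are at most $\epsilon$. This barely changes the optimization problem. In high dimension, however, it removes the worst-case benefit of cooperation for all truthful mechanisms with subexponential communication. Our contributions, for $\kappa=(\epsilon/N)^C$ and $d\ge\kappa^{-2}$, are the following:

- *Limit on Cooperation:* We consider mechanisms that are truthful up to $\kappa$ on this class and use at most $e^{\kappa d}$ bits. We construct instances on which they estimate no better, up to $\epsilon$, than a single organization. All local losses in these instances are strongly convex quadratics. The mere possibility of other perturbations causes the failure.
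- *Proof Technique:* We show that truthfulness preserves the joint influence of two organizations when their common interest is hidden among exponentially many decoys. No characterization of truthful mechanisms is needed.
- *Matching Mechanism:* We give a truthful and budget-balanced mechanism that attains the bounds up to $O(\epsilon)$. Relaxing either truthfulness or the communication limit restores the benefit of cooperation.
- *Performance Evaluation:* We determine the optimal worst-case excess loss and the minimax estimation error, both up to $O(\epsilon)$.

Section II gives the model, Section III the lower bound, and Section IV the mechanisms. Section V evaluates the optimal performance, and Section VI concludes. We use the normalized inner product $\langle u,v\rangle=\frac1d\sum_iu_iv_i$ and its norm $\|\cdot\|$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. System Model

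### A. FL Model

There are $N\ge2$ organizations and a central server. The global model is a vector $\omega\in\mathcal W=[-1,1]^d$. Fix $\epsilon\in(0,1]$. Organization $n$ privately knows its local loss

$$l_n(\omega)=\|\omega\|^2-2\langle\theta_n,\omega\rangle+p_n(\omega).\tag{1}$$

Here $\theta_n\in\mathcal W$ is a *center* of $l_n$. The *perturbation* $p_n$ is infinitely differentiable and $\epsilon$-Lipschitz on $\mathcal W$, with $p_n(0)=0$. Let $\mathcal L_\epsilon$ be the set of all such losses.

Up to a constant, the first two terms of (1) are the average squared distance from $\omega$ to a dataset with mean $\theta_n$. The perturbation represents any small additional preference over models. Its second derivatives are unrestricted, so $l_n$ need not be convex.

The global loss is $L=\frac1N\sum_nl_n$. As in [2], the *precision* of $\omega$ is the excess loss $L(\omega)-\min_{\mathcal W}L$, and smaller is better.

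### B. Payoff of the Organizations

A *mechanism* is a randomized interactive protocol that prescribes a strategy for each organization as a function of its loss. The organizations send self-delimiting bit strings to the server. The server's replies and all local computation are unrestricted. The protocol ends with a model $\omega\in\mathcal W$ and integrable transfers $m_1,\dots,m_N$. The payoff of organization $n$ is $m_n-l_n(\omega)$.

We assume that the law of $\omega$ depends measurably on the losses within each finite-dimensional family. At a given loss profile, we write $\mu(f)=\mathbb E[f(\omega)]$.

### C. Problem Formulation

Let $\kappa=(\epsilon/N)^C$, where $C$ is a sufficiently large absolute constant. **We assume $d\ge\kappa^{-2}$ throughout.** We consider two properties.

**P1 $\delta$-truthfulness:** For every profile in $\mathcal L_\epsilon^N$, every $n$, and every $l_n'\in\mathcal L_\epsilon$,

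$$\mathbb E[m_n-l_n(\omega)\mid l_n,l_{-n}]\ \ge\ \mathbb E[m_n-l_n(\omega)\mid l_n',l_{-n}]-\delta.$$

**P2 Limited communication:** At every profile, the organizations send at most $e^{\kappa d}$ bits in expectation.

A mechanism is *admissible* if it satisfies P1 with $\delta=\kappa$ and P2. Any mechanism in which obedience is an ex post Nash equilibrium satisfies P1 with $\delta=0$. Neither individual rationality nor budget balance is required. Our problem is to find the best performance of an admissible mechanism.

## III. Analysis of Truthful Mechanisms

We first construct the instances. We then analyze the incentives of the organizations and state the main theorem.

### A. Construction of the Instances

For a sufficiently small absolute constant $c_0>0$, set

$$\sigma=\frac\epsilon6,\quad \eta=\frac{\epsilon}{6N^2},\quad \tau=\frac{c_0\eta\sigma}{N},\quad q=\frac2{\tau^2},\quad K=\left\lceil\Big(\frac{N}{c_0\epsilon\tau^4}\Big)^2\right\rceil .$$

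These numbers and their reciprocals are at most $(N/\epsilon)^{O(1)}$. The constant $C$ is chosen after $c_0$.

Take $K$ disjoint blocks of $k=\lfloor d/K\rfloor$ coordinates. By Hoeffding's inequality and a union bound, there is a code $\mathcal Z\subset\{\pm1\}^k$ of size $M=\lfloor e^{k\tau^4/16}\rfloor$ in which distinct codewords satisfy $|z^\top z'|/k\le\tau^2/2$.

Let $\omega^{(b)}$ be the part of $\omega$ in block $b$. A codeword $z$ is *active* in that block if $|z^\top\omega^{(b)}|/k>\tau$. If $r\ge1$ codewords are active, then applying the Cauchy–Schwarz inequality to their signed sum gives $r\tau<\sqrt{r+r^2\tau^2/2}$. Hence,

$$\text{at most $q$ codewords are active in any block of any }\omega\in\mathcal W.\tag{2}$$

Now let $(y,x_1,\dots,x_N)$ be a random vector in $[-1,1]^{N+1}$. We regard $y$ as a quantity to be learned and $x_n$ as the observation of organization $n$. For each block $b$, draw the following, all independently:

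- a copy $(y_b,x_{1,b},\dots,x_{N,b})$ of this vector;
- a uniform codeword $z_b\in\mathcal Z$;
- noise variables $\xi_{n,b},\beta_{n,b}$ for each $n$, with density $\sigma^{-1}\rho(\cdot/\sigma)$, where $\rho$ is a fixed smooth density supported on $[-1,1]$.

On block $b$, let the target $\theta^*$ equal $y_bz_b$ and let $\theta_n$ equal $x_{n,b}z_b$. Both are zero outside the blocks. With $w_b=z_b^\top\omega^{(b)}/k\in[-1,1]$ and $\alpha_{n,b}=2x_{n,b}+\xi_{n,b}$, define

$$l_n(\omega)=\|\omega\|^2-\frac kd\sum_{b=1}^K\big(\alpha_{n,b}w_b+\beta_{n,b}w_b^2\big).\tag{3}$$

This has the form (1), with center $\theta_n$ and a perturbation whose Lipschitz constant is at most $3\sigma=\epsilon/2$. Since $\frac kd\sum_bw_b^2\le\|\omega\|^2$, it is a strongly convex quadratic.

### B. Analysis of the Incentives

Fix a $\delta$-truthful mechanism and the losses of all organizations except $n$. For a bounded measurable function $l$, let

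$$U_n(l)=\sup_{l'\in\mathcal L_\epsilon}\mathbb E[m_n-l(\omega)\mid l',l_{-n}].$$

The function $U_n$ is finite, convex, nonincreasing, and 1-Lipschitz in the supremum norm. For $l\in\mathcal L_\epsilon$ and bounded measurable $f$, P1 gives

$$U_n(l-f)\ge U_n(l)+\mu_l(f)-\delta,\tag{4}$$

where $\mu_l$ refers to the profile $(l,l_{-n})$. The next lemma is an approximate form of the standard envelope property [12].

**Lemma 1** (Envelope). *Suppose $|f|\le H$ and $l-rf\in\mathcal L_\epsilon$ for all $r$ in an interval $T$. Then*

$$\int_T\Big|\mu_{l-rf}(f)-\frac{\mathrm d}{\mathrm dr}U_n(l-rf)\Big|\,\mathrm dr\le4\sqrt{H\delta|T|}.$$

The proof is in Appendix A.

Fix a block $b$. For $x\in[-1,1]^N$ and $t\in\{1,2\}$, let $F_t(x)$ be the expectation of $w_b^t$ when the observations in block $b$ are set to $x$ and everything else is drawn as above.

**Lemma 2** (No Interaction). *Consider an admissible mechanism. For any two distinct coordinates of $x$, with the remaining coordinates fixed and suppressed,*

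$$|F_t(u,v)-F_t(u',v)-F_t(u,v')+F_t(u',v')|\le\eta$$

*for all $u,u',v,v'\in[-1,1]$ and $t\in\{1,2\}$.*

The proof is in Appendix B. For intuition, suppose the mechanism is smooth and exactly truthful. Let $D_{n,f}$ denote differentiation as organization $n$ subtracts a multiple of $f$ from its loss. Since $\mu$ is a gradient of $U_n$, we have $D_{n,f}\,\mu(g)=D_{n,g}\,\mu(f)$. Because the model is a public good, the *same* $\mu$ has this symmetry for every organization. Using it three times, for organizations $n$ and $o$, gives

$$D_{n,\chi}D_{o,\phi}\,\mu(f)=D_{n,\phi}D_{o,\chi}\,\mu(f).\tag{5}$$

If the coefficient of $\chi$ in the loss of $o$ is uniform on a long interval, the right side averages to almost zero. Organization $n$ can therefore acquire a preference $\chi$ for decoys that $o$ dislikes, without changing the average influence of $o$. After this is done in both directions, any remaining joint influence would solve the set disjointness problem.

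Several ingredients have precedents. Roberts [13] used auxiliary outcomes to carry information between profiles. Jehiel *et al.* [14] derived restrictions by comparing the incentive conditions of two agents. Identity (5) has the form of John's ultrahyperbolic equation [15]. Hiding a random direction by flattening a function near its equator is an idea from lower bounds for inexact convex optimization [16].

**Theorem 1** (Limit on Cooperation). *Let $N\ge2$, $\epsilon\in(0,1]$, and $d\ge\kappa^{-2}$. Suppose the pairs $(y,x_n)$ have the same law for all $n$. On the random instance (3), every admissible mechanism satisfies*

$$\mathbb E\|\omega-\theta^*\|^2\ \ge\ \mathbb E\big(y-\mathbb E[y\mid x_1]\big)^2-\epsilon .$$

The proof is in Appendix C. The first term on the right is the smallest error attainable from the observation of one organization. The bound applies even when the $N$ observations together determine $y$ exactly.

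## IV. Incentive Mechanism Design

Let $\mathcal G\subset\mathcal W$ be a product grid with $\lceil1/\epsilon\rceil+1$ equally spaced values in $[-1,1]$ per coordinate. Every point of $\mathcal W$ is within distance $\epsilon$ of $\mathcal G$.

### A. A Matching Mechanism

**Mechanism 1** (Single-Organization Training). *Fix $\lambda\ge0$.*

- *The server selects an organization $n$ uniformly at random.*
- *Organization $n$ announces the global model $\omega\in\mathcal G$. It is prescribed to minimize $l_n(\omega)+\lambda\|\omega\|^2$.*
- *Organization $n$ pays $\lambda\|\omega\|^2$, which is divided equally among the others.*

**Proposition 1.** *Mechanism 1 is $0$-truthful, its transfers sum to zero, and it uses $O(d\log(2/\epsilon))$ bits. In particular, it is admissible. Its output is within $2\epsilon$ of $\theta_n/(1+\lambda)$.*

### B. Relaxing One Property

**Proposition 2.** *Each of the following can be achieved with precision $O(\epsilon^2)$ and an output within $O(\epsilon)$ of $\bar\theta=\frac1N\sum_n\theta_n$:*

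*(a) $(3\epsilon^2/N)$-truthfulness, with $O(Nd\log(2/\epsilon))$ bits;*

*(b) $\kappa$-truthfulness, with $(2/\epsilon)^{O(d)}$ bits.*

Both propositions are proven in Appendix D. Part (a) uses averaging. It shows that the tolerance in Theorem 1 must shrink polynomially with $\epsilon/N$. Part (b) uses VCG on the grid. It shows that the obstacle in Theorem 1 is communication.

## V. Performance Evaluation

We now evaluate the optimal performance analytically in two scenarios.

### A. Heterogeneous Data

**Corollary 1** (Optimal Precision). *For $d\ge\kappa^{-2}$, every admissible mechanism has expected precision at least $1/4-3\epsilon$ on some profile of strongly convex quadratics in $\mathcal L_\epsilon$. Mechanism 1 with $\lambda=1$ has expected precision at most $1/4+O(\epsilon)$ on every profile in $\mathcal L_\epsilon^N$.*

*Proof.* The precision differs from $\|\omega-\bar\theta\|^2$ by at most $2\epsilon$. With probability $(N-2)/(2N-2)$, let all $x_n$ equal one uniform sign. Otherwise, let them be independent uniform signs. Put $y=\frac1N\sum_nx_n$, so that $\theta^*=\bar\theta$.

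Then $\mathbb Ey^2=\mathbb E[yx_1]=1/2$ and $\mathbb E[y\mid x_1]=x_1/2$. Theorem 1 gives $\mathbb E\|\omega-\bar\theta\|^2\ge1/4-\epsilon$, so the same bound holds on some fixed profile. The upper bound follows from Proposition 1 and

$$\frac1N\sum_n\|\theta_n/2-\bar\theta\|^2=\frac1{4N}\sum_n\|\theta_n\|^2\le\frac14.\qquad\blacksquare$$

### B. Identically Distributed Data

Suppose each organization draws $S\ge1$ independent samples from an unknown distribution on $\mathcal W$ with mean $\theta^*$. Its loss is (1), where $\theta_n$ is its sample mean and $p_n$ is fixed before sampling. Thus, as in [4], payoffs are based on empirical losses. The *risk* of a mechanism is the supremum of $\mathbb E\|\omega-\theta^*\|^2$ over the distribution and the perturbations.

**Corollary 2** (Minimax Risk). *For $d\ge\kappa^{-2}$, every admissible mechanism has risk at least $(1+\sqrt S)^{-2}-\epsilon$. Mechanism 1 with $\lambda=1/\sqrt S$ has risk at most $(1+\sqrt S)^{-2}+O(\epsilon)$.*

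*Proof.* We use the estimator and prior of Hodges and Lehmann [17]. If $x$ is the mean of $S$ independent samples in $[-1,1]$ with expectation $y$, then

$$\mathbb E\Big(\frac{x}{1+1/\sqrt S}-y\Big)^2\le\frac{(1-y^2)/S+y^2/S}{(1+1/\sqrt S)^2}=\frac1{(1+\sqrt S)^2},$$

with equality for samples in $\{\pm1\}$. Together with Proposition 1, this gives the upper bound.

For the lower bound, let $(1+y)/2$ have the $\mathrm{Beta}(\sqrt S/2,\sqrt S/2)$ law. Given $y$, let the $x_n$ be independent means of $S$ independent signs with expectation $y$. Then $\mathbb E[y\mid x_1]=x_1/(1+1/\sqrt S)$.

The centers in (3) are now sample means: a sample equals $\pm z_b$ on block $b$, with independent signs of mean $y_b$. Apply Theorem 1, and fix values of the codewords, the $y_b$, and the noise for which its bound holds. $\blacksquare$

Table I summarizes the results. For large $S$ and $\epsilon\ll1/(NS)$, the minimax risk of admissible mechanisms is about $N$ times that of averaging.

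**TABLE I. Worst-case performance, up to $O(\epsilon)$, for $d\ge\kappa^{-2}$**

| Mechanism | Bound on gain from lying | Bits | Precision | Risk |
|---|---|---|---|---|
| Averaging | $3\epsilon^2/N$ | $O(Nd\log(2/\epsilon))$ | $0$ | $1/(NS)$ |
| VCG on the grid | $\kappa$ | $(2/\epsilon)^{O(d)}$ | $0$ | $1/(NS)$ |
| Mechanism 1, suitable $\lambda$ | $0$ | $O(d\log(2/\epsilon))$ | $1/4$ | $(1+\sqrt S)^{-2}$ |
| Any admissible mechanism | $\kappa$ | $e^{\kappa d}$ | $\ge1/4$ | $\ge(1+\sqrt S)^{-2}$ |

## VI. Conclusion

For nearly quadratic losses in high dimension, a truthful mechanism with subexponential communication has essentially the worst-case performance of one organization. This holds for every choice of transfers and extends as a lower bound to every larger class of losses. The tolerance for small manipulation gains in the FL literature is therefore necessary on such classes.

The theorem concerns one shared model and incentives that hold at every profile. It does not cover Bayesian incentive compatibility or the complete-information equilibria of [2]. It also uses perturbations with large second derivatives, and the constant $C$ is not optimized. Finding the exact tolerance at which cooperation becomes possible remains open.

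## Appendix

### A. Proof for Lemma 1

The function $u(r)=U_n(l-rf)$ is convex and $H$-Lipschitz on $\mathbb R$. For $r\in T$ and $s>0$, inequality (4) gives

$$\frac{u(r)-u(r-s)-\delta}{s}\le\mu_{l-rf}(f)\le\frac{u(r+s)-u(r)+\delta}{s}.$$

By convexity, for almost every $r\in T$,

$$|\mu_{l-rf}(f)-u'(r)|\le\delta/s+u'(r+s)-u'(r-s).$$

The integral of the right side over $T$ is at most $\delta|T|/s+4Hs$. Taking the infimum over $s$ proves the lemma. $\blacksquare$

### B. Proof for Lemma 2

*1) Setting:* Relabel the two organizations as 1 and 2. It suffices to prove the bound for each fixed realization of the other blocks. Write

$$l_n=l_n^0-\frac kd\,v_n,$$

where $l_n^0$ is (3) without the term of block $b$. We call $v_n$ the *value* of organization $n$. We multiply all payoffs by $d/k$, so the tolerance becomes $\delta'=\kappa d/k\le2K\kappa$.

Initially $v_n=\alpha_nw+\beta_nw^2$, where $w=w_b$ and $a_n=(\alpha_n,\beta_n)$ lies in $Q=[-3,3]\times[-1,1]$. Write $\partial_1=\partial/\partial\alpha$ and $\partial_2=\partial/\partial\beta$. The mixed difference to be bounded is

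$$I=\int\Gamma(a)\,\mathbb E[\mu(w^t)]\,\mathrm da,\qquad\Gamma(a)=\prod_n\gamma_n(a_n),$$

where the expectation is over the codeword. For $n\ge3$, $\gamma_n$ is the density of $a_n$. For $n=1,2$, it is the difference of two such densities, which are translates in $\alpha$. Consequently,

$$\|\partial_1\gamma_n\|_1+\|\partial_2\gamma_n\|_1=O(1/\sigma)\quad\text{for all }n,$$

$$\gamma_n=\partial_1G_n,\quad\|G_n\|_1\le4,\quad\|\gamma_n\|_1\le2\quad\text{for }n=1,2.$$

All these functions are smooth and supported in the interior of $Q$. Let $\nu$ be the average of the four product densities appearing in $\Gamma$. Then $|\Gamma|\le4\nu$.

Call a quantity *negligible* if its absolute value is at most $\sqrt\kappa\,(N/\epsilon)^{O(1)}$, with an exponent independent of $C$. We write $\approx$ for equality up to a negligible quantity. Put $J=\lfloor\sqrt M\rfloor$ and $\Lambda=1/\tau$. For large $C$,

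$$J\ge e^{2\kappa d},\qquad e^{\kappa d}\ge1/\kappa.\tag{6}$$

We use Lemma 1 in two forms, each with the other organizations' losses fixed. If $v_n$ depends on $a_n$ through $\alpha_n\phi+\beta_n\phi^2$ with $|\phi|\le1$, then integration by parts gives, for $e\in\{1,2\}$,

$$\int g\,\mu(\phi^e)\,\mathrm da_n\approx-\int(\partial_eg)\,U_n\,\mathrm da_n\tag{7}$$

for smooth $g$ supported in the interior of $Q$. If $v_n$ depends on $r$ through a term $r\chi$, then

$$\int_0^R\mu(\chi)\,\mathrm dr\approx[U_n]_{r=0}^{R}.\tag{8}$$

These hold uniformly when $\|g\|_\infty$, $\|\chi\|_\infty$, and $R$ are at most $(N/\epsilon)^{O(1)}$, as they are in every use below.

*2) Decoys:* Choose a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $[-\tau,\tau]$, equals 1 outside $(-2\tau,2\tau)$, and has derivative $O(1/\tau)$. Let $h(w)=w\,\zeta(w/2)$. On $[-1,1]$, we have $|h|\le\zeta$, $|h(w)-w|\le4\tau$, and $|h'|=O(1)$.

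Independently draw:

- a uniform tuple of distinct codewords $z_1,\dots,z_J$;
- coefficient vectors $((\alpha_{n,i},\beta_{n,i}))_{n\le N}$ from $\nu$, one for each $i\le J$;
- numbers $s_1,\dots,s_N$, each uniform on $[0,\Lambda]$.

From now on, subscripts on $z$ and $w$ refer to these codewords in the fixed block. Let $w_i=z_i^\top\omega^{(b)}/k$, and define

$$g_{n,i}=\alpha_{n,i}h(w_i)+\beta_{n,i}h(w_i)^2,$$

$$\Delta_{1,i}=8N\Lambda\zeta(w_i)-s_2g_{2,i},\qquad\Delta_{2,i}=8N\Lambda\zeta(w_i)-\sum_{n\ne2}s_ng_{n,i}.$$

Since $|g_{n,i}|\le4\zeta(w_i)$,

$$4N\Lambda\zeta(w_i)\le\Delta_{o,i}\le12N\Lambda\zeta(w_i),\qquad o=1,2.\tag{9}$$

For $X,Y\subseteq\{1,\dots,J\}$, consider the values

$$\begin{aligned}
v_1&=\sum_{i\in X}g_{1,i}-\sum_{i\notin X}\Delta_{1,i},\\
v_2&=\sum_{i\in Y}g_{2,i}-\sum_{i\notin Y}\Delta_{2,i},\\
v_n&=\sum_{i\in X}g_{n,i}\qquad(n\ge3).
\end{aligned}\tag{10}$$

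These values, and all intermediate values below, give losses in $\mathcal L_\epsilon$. Indeed, by (2), at most $q$ indices contribute to the gradient at any point. Each contributes a function of $w_i$ with derivative $O(N\Lambda/\tau)$, and $w_i$ is $\sqrt{d/k}$-Lipschitz. Hence $\frac kdv_n$ is smooth, vanishes at zero, and has Lipschitz constant

$$O(N\tau^{-4}K^{-1/2})=O(c_0\epsilon)\le\epsilon/2.$$

The loss $l_n^0$ has the form (1) with an $(\epsilon/2)$-Lipschitz perturbation, so $l_n\in\mathcal L_\epsilon$.

Fix $X,Y$ with $X\cap Y=\{j\}$. Identify the original codeword with $z_j$ and the coefficients of index $j$ with the integration variable $a$. Put $\phi=h(w_j)$. We transform the original profile into (10) while tracking

$$\tilde I=\int\Gamma(a)\,\mathbb E[\mu(\phi^t)]\,\mathrm da.$$

The expectation is over the codewords, the other coefficient vectors, and the $s_n$. At the original profile, $|\tilde I-I|=O(\tau)$. We use three operations.

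*3) Truncation:* Replace $\alpha_nw_j+\beta_nw_j^2$ by $g_{n,j}$ for one organization. Its value, and hence $U_n$, changes by $O(\tau)$. Apply (7) with weight $\gamma_n$, using the feature $w_j$ before the change and $\phi$ after it. Since $|w_j^t-\phi^t|=O(\tau)$, the change in $\tilde I$ is $O(\tau/\sigma)$ plus a negligible quantity.

*4) Lowering:* Subtract from $v_n$ a function $\Delta\ge0$ that does not depend on $a$. Monotonicity of $U_n$ and two uses of (4) give

$$0\le U_n^{\rm old}-U_n^{\rm new}\le\mu^{\rm old}(\Delta)+\delta',\qquad\mu^{\rm new}(\Delta)\le\mu^{\rm old}(\Delta)+2\delta'.\tag{11}$$

By (7), the change in $\tilde I$ is negligible whenever $\mathbb E[\mu^{\rm old}(\Delta)]$ is negligible uniformly in $a$.

This condition holds for $\Delta=\sum_{i\in B}\Delta_{n,i}$ if no codeword indexed by $B$ has yet appeared in the profile. To see this, condition on the codewords used so far and on the output. Each unused $z_i$ is uniform among at least $M-J$ codewords. By (2) and (9),

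$$\mathbb E[\mu^{\rm old}(\Delta)]\le\frac{12N\Lambda qJ}{M-J}=O(N\Lambda q/J),$$

which is negligible by (6).

*5) Insertion:* Let $o\in\{1,2\}$ and $n\ne o$. Suppose $v_o$ contains a term $s\chi$, where $\chi$ does not depend on $a$. Suppose also that $s$ is uniform on $[0,\Lambda]$, is independent of everything else, and appears nowhere else in the profile. We claim that adding $\chi$ to $v_n$ changes $\tilde I$ by $O(1/(\sigma\Lambda))$ plus a negligible quantity.

Add $r\chi$ to $v_n$, with $r\in[0,1]$, and fix everything except $r,s,a_n,a_o$. Two uses of (7), with $\gamma_o=\partial_1G_o$, give

$$\int\gamma_o\,\mu(\phi^t)\,\mathrm da_o\approx-\int(\partial_1\partial_tG_o)U_o\,\mathrm da_o\approx\int(\partial_tG_o)\,\mu(\phi)\,\mathrm da_o.$$

For organization $n$, equations (7) and (8) give

$$\int\gamma_n[\mu(\phi)]_{r=0}^1\,\mathrm da_n\approx-\int(\partial_1\gamma_n)[U_n]_{r=0}^1\,\mathrm da_n\approx-\int(\partial_1\gamma_n)\int_0^1\mu(\chi)\,\mathrm dr\,\mathrm da_n.$$

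For organization $o$, equations (8) and (7) give

$$\int(\partial_tG_o)\int_0^\Lambda\mu(\chi)\,\mathrm ds\,\mathrm da_o\approx\int(\partial_tG_o)[U_o]_{s=0}^\Lambda\,\mathrm da_o\approx-\int G_o[\mu(\phi^t)]_{s=0}^\Lambda\,\mathrm da_o.$$

Substituting these three relations in turn and using Fubini's theorem, we obtain

$$\int_0^\Lambda\!\!\iint\gamma_n\gamma_o\,[\mu(\phi^t)]_{r=0}^1\,\mathrm da_n\mathrm da_o\,\mathrm ds\ \approx\ \int_0^1\!\!\iint(\partial_1\gamma_n)G_o\,[\mu(\phi^t)]_{s=0}^\Lambda\,\mathrm da_n\mathrm da_o\,\mathrm dr.$$

The right side has absolute value at most $2\|\partial_1\gamma_n\|_1\|G_o\|_1=O(1/\sigma)$. Dividing by $\Lambda$ and integrating over the remaining variables proves the claim.

*6) The transformation:* First truncate the value of every organization. Then perform these steps in order.

1. Organization 2 subtracts $\sum_{i\in X\setminus\{j\}}\Delta_{2,i}$. This is a lowering on unused codewords.
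2. Each $n\ne2$ in turn adds $\chi=\sum_{i\in X\setminus\{j\}}g_{n,i}$. This is an insertion with $o=2$ and $s=s_n$.
3. Organization 1 subtracts $\sum_{i\in Y\setminus\{j\}}\Delta_{1,i}$. This is a lowering on unused codewords.
4. Organization 2 adds $\chi=\sum_{i\in Y\setminus\{j\}}g_{2,i}$. This is an insertion with $o=1$ and $s=s_2$.
5. Organization 2 subtracts $\sum_{i\notin X\cup Y}\Delta_{2,i}$. This is a lowering on unused codewords.
6. Organization 1 subtracts $\sum_{i\notin X\cup Y}\Delta_{1,i}$. By (9), this function is at most three times the one in step 5. By (11), its expectation is still negligible after step 5, so the lowering bound applies.

In each insertion, $\|\chi\|_\infty\le4q$ by (2). The final profile is (10). The total error is $O(N\tau/\sigma)=O(c_0\eta)$ plus a negligible quantity. For small $c_0$ and then large $C$, it is at most $\eta/2$.

Suppose that $|I|>\eta$. Then $|\tilde I|\ge\eta/2$ at the final profile. Now draw the coefficients of index $j$ from $\nu$, like those of every other index. We have $|\Gamma|\le4\nu$ and $|\phi|\le1$, and $\phi$ vanishes unless $z_j$ is active. Therefore,

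$$\Pr[z_j\text{ is active at the output}]\ge\eta/8\quad\text{whenever }X\cap Y=\{j\}.\tag{12}$$

*7) Reduction:* We use the unique set disjointness theorem [18], [19]. Two players hold $X,Y\subseteq\{1,\dots,J\}$ with $|X\cap Y|\le1$. Any public-coin protocol that decides whether the sets intersect, with error at most $1/3$ on every such input, needs $\Omega(J)$ bits in the worst case.

The players draw the codewords, the coefficients, the $s_n$, and the server's coins publicly. By (10), the holder of $Y$ can simulate organization 2, and the holder of $X$ can simulate all the others. They exchange the organizations' messages, so both can simulate the server and learn $\omega$. They then compare membership on the at most $q$ active indices, and report an intersection only if they find one.

Repeat this $\lceil24/\eta\rceil$ times. By (12), an intersection is missed with probability at most $e^{-3}$. By P2, the expected cost is $O((e^{\kappa d}+q)/\eta)$. Stopping at ten times this bound adds at most $1/10$ to the error. Thus,

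$$e^{\kappa d}+q=\Omega(\eta J).$$

For large $C$, this contradicts (6). Hence $|I|\le\eta$. $\blacksquare$

### C. Proof for Theorem 1

Fix a block $b$, and let $e_n$ be the $n$th coordinate vector of $\mathbb R^N$. Define

$$\bar F_t(x)=F_t(0)+\sum_n\big(F_t(x_ne_n)-F_t(0)\big).$$

Move from $0$ to $x$ one coordinate at a time. By $n-1$ uses of Lemma 2, the $n$th increment of $F_t$ is within $(n-1)\eta$ of $F_t(x_ne_n)-F_t(0)$. Hence $|F_t-\bar F_t|\le N^2\eta/2$ everywhere.

Given the observations in block $b$, the variable $w_b$ is independent of $y_b$. Therefore,

$$\mathbb E(w_b-y_b)^2=\mathbb E\big[F_2(x)-2yF_1(x)+y^2\big].$$

Replacing $F_t$ by $\bar F_t$ changes the right side by at most $3N^2\eta/2$. The resulting expression depends only on the laws of the pairs $(y,x_n)$. These laws are equal, so the expression is unchanged when $x$ is replaced by $x_1\mathbf 1=(x_1,\dots,x_1)$. Replacing $\bar F_t$ by $F_t$ again and using $F_2\ge F_1^2$, we get

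$$\mathbb E(w_b-y_b)^2\ge\mathbb E\big(F_1(x_1\mathbf 1)-y\big)^2-3N^2\eta\ge\mathbb E\big(y-\mathbb E[y\mid x_1]\big)^2-\frac\epsilon2.$$

Projecting each block onto its codeword gives $\|\omega-\theta^*\|^2\ge\frac kd\sum_b(w_b-y_b)^2$. Since $Kk/d\ge1-\epsilon/2$ and $\mathbb E(y-\mathbb E[y\mid x_1])^2\le1$, the theorem follows. $\blacksquare$

### D. Proofs for Propositions 1 and 2

In Mechanism 1, only the selected organization acts, and its prescribed action maximizes its payoff. Budget balance and the bit count are immediate.

Let $\theta'=\theta_n/(1+\lambda)$. Up to a constant, the organization minimizes $(1+\lambda)\|\omega-\theta'\|^2+p_n(\omega)$. Compare its choice with a grid point within $\epsilon$ of $\theta'$. With $r=\|\omega-\theta'\|$, this gives $r^2\le\epsilon^2+\epsilon(r+\epsilon)$, so $r\le2\epsilon$. This proves Proposition 1.

For Proposition 2(a), each organization sends a grid point $\hat\theta_n$ within $\epsilon$ of a center of its loss. The server outputs their mean and sets

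$$m_n=-\sum_{n'\ne n}\|\omega-\hat\theta_{n'}\|^2.$$

Write $l_n=\|\omega-\hat\theta_n\|^2+\tilde p_n$, where $\tilde p_n$ is $3\epsilon$-Lipschitz, and let $\hat\theta$ be the output under truthful play. Under any deviation, the payoff of organization $n$ is a constant minus $N\|\omega-\hat\theta\|^2+\tilde p_n(\omega)$. Its gain is therefore at most

$$\max_{r\ge0}\,(3\epsilon r-Nr^2)=\frac{9\epsilon^2}{4N}.$$

The same calculation for $L$ gives precision at most $9\epsilon^2/4$.

For part (b), each organization sends its loss at every grid point, rounded to within $\kappa/2$. The server minimizes the reported total and charges each organization the reported losses of the others at the output. Each payoff is within $\kappa/2$ of the negative of the truthfully reported total. Hence the mechanism is $\kappa$-truthful. A grid point within $\epsilon$ of $\bar\theta$ has precision $O(\epsilon^2)$, so the output has precision $O(\epsilon^2)+\kappa=O(\epsilon^2)$. The number of bits is $O(N|\mathcal G|\log(1/\kappa))=(2/\epsilon)^{O(d)}$.

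In both parts, $r=\|\omega-\bar\theta\|$ satisfies $r^2-\epsilon r\le L(\omega)-L(\bar\theta)\le O(\epsilon^2)$. Thus $r=O(\epsilon)$. $\blacksquare$

## References

[1] P. Kairouz *et al.*, "Advances and open problems in federated learning," *Foundations and Trends in Machine Learning*, vol. 14, 2021.

[2] M. Tang and V. W. S. Wong, "An incentive mechanism for cross-silo federated learning: A public goods perspective," in *Proc. IEEE INFOCOM*, 2021.

[3] D. C. Parkes and J. Shneidman, "Distributed implementations of Vickrey–Clarke–Groves mechanisms," in *Proc. AAMAS*, 2004.

[4] M. Zhang, E. Wei, and R. Berry, "Faithful edge federated learning: Scalability and privacy," arXiv:2106.15905, 2021.

[5] D. Chakarov, N. Tsoy, K. Minchev, and N. Konstantinov, "Incentivizing truthful collaboration in heterogeneous federated learning," arXiv:2412.00980, 2024.

[6] Z. Chen and Y. Wang, "Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees," arXiv:2603.27962, 2026.

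[7] C. Papadimitriou, M. Schapira, and Y. Singer, "On the hardness of being truthful," in *Proc. IEEE FOCS*, 2008.

[8] S. Assadi, H. Khandeparkar, R. R. Saxena, and S. M. Weinberg, "Separating the communication complexity of truthful and non-truthful combinatorial auctions," in *Proc. ACM STOC*, 2020.

[9] S. Dughmi and J. Vondrák, "Limitations of randomized mechanisms for combinatorial auctions," in *Proc. IEEE FOCS*, 2011.

[10] R. Meir, A. D. Procaccia, and J. S. Rosenschein, "Algorithms for strategyproof classification," *Artificial Intelligence*, vol. 186, 2012.

[11] T. Groves, "Incentives in teams," *Econometrica*, vol. 41, 1973.

[12] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Mathematical Economics*, vol. 16, 1987.

[13] K. Roberts, "The characterization of implementable choice rules," in *Aggregation and Revelation of Preferences*, J.-J. Laffont, Ed. North-Holland, 1979.

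[14] P. Jehiel, M. Meyer-ter-Vehn, B. Moldovanu, and W. R. Zame, "The limits of ex post implementation," *Econometrica*, vol. 74, 2006.

[15] F. John, "The ultrahyperbolic differential equation with four independent variables," *Duke Mathematical J.*, vol. 4, 1938.

[16] Y. Singer and J. Vondrák, "Information-theoretic lower bounds for convex optimization with erroneous oracles," in *Proc. NIPS*, 2015.

[17] J. L. Hodges and E. L. Lehmann, "Some problems in minimax point estimation," *Annals of Mathematical Statistics*, vol. 21, 1950.

[18] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Mathematics*, vol. 5, 1992.

[19] A. A. Razborov, "On the distributional complexity of disjointness," *Theoretical Computer Science*, vol. 106, 1992.
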